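# Compactness of the Medoid Map: The Central Map Is an Outlier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A redistricting map is commonly judged by comparing it with an ensemble of random maps. Esmaeili, Chakrabarti, Grape, and Brubach proposed the *medoid*, the valid map with the least expected distance from the ensemble, as a most typical map. We ask whether the medoid would itself pass as a member of the ensemble. For the spanning tree ensemble on a square grid of $n$ units, with any fixed number $k$ of districts and a fixed small population tolerance, we prove that it would not: it is too compact. After reassigning $o(n)$ units, the medoid has only $O(\sqrt n)$ cut edges outside $k-1$ arbitrarily small discs. This is the least possible order, and sampled maps do not attain it. The proof rests on two inequalities that hold on every graph. One is a Kirchhoff-type law for the ensemble's centroid, and the other turns this law into a bound on cut edges.

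## 1 Introduction

A state can be divided into districts in an enormous number of legal ways. The ensemble method handles this freedom by sampling many maps, plotting the histogram of a score, and treating a map in the tail as suspect. The usual reference is the spanning tree distribution, which is approximated by ReCom (DeFord, Duchin, and Solomon 2021) and targeted exactly by its reversible version (Cannon et al. 2022).

Esmaeili et al. (2024) use the ensemble to choose a map as well. Their distance between two maps counts the pairs of units that share a district in exactly one of them. It gives rise to a *centroid*, which records how often each pair shares a district, and a *medoid*, the valid map closest to the ensemble on average. They suggest the medoid as a starting point for the map to be enacted.

This raises a question that connects the two uses of the ensemble: **what does the medoid look like, and can it be an outlier itself?** The answer does not follow from the fact that averages are smooth. The medoid is a partition, its objective never mentions boundary length, and even a smooth function can have level sets of infinite length.

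### 1.1 Our Contributions

1. **The Medoid Is Compact:** On the grid, every scaling limit of medoids has locally finite perimeter away from at most $k-1$ points (Theorem 4.1, Corollary 1).
2. **The Medoid Is an Outlier:** Sampled maps lack this property. For any significance level, a trimmed count of cut edges puts the medoid in the tail of the histogram (Theorem 4.2, Corollary 1).
3. **Two Inequalities for All Graphs:** The Laplacian of the centroid is bounded by a ratio of two forest counts. This ratio controls the cut edges of the most central balanced partition (Theorems 5.1 and 5.2).
4. **Sample Complexity:** Sampling a map that agrees with the medoid on all but an $\eta$ fraction of the units takes $e^{\Omega(1/\eta)}$ samples (Theorem 4.3).

All proofs are in Appendix A.

## 2 Related Work

Esmaeili et al. (2024) express the medoid as a constrained cut problem and compute it heuristically. For each sample size, they also construct a distribution on which sampling fails to find it. Needham and Weighill (2021) average maps under a transport distance. We know of no earlier theorem on the boundaries of a central map.

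Procaccia and Tucker-Foltz (2022) relate the spanning tree weight of a map to its cut edges. Cannon, Pegden, and Tucker-Foltz (2024) show that a uniform spanning tree of a grid splits into approximately equal parts with constant probability. Our Lemma 4 borrows their idea of steering tree branches along prescribed curves. For two-component forests with no balance condition, Kassel, Kenyon, and Wu (2015) express two-point probabilities through the Green's function. Theorem 5.1 is a substitute for such formulas under balance, modelled on Kirchhoff's description of current as an average of tree paths.

The roughness of spanning tree branches is well known (Aizenman et al. 1999; Kenyon 2000; Lawler, Schramm, and Werner 2004). Theorem 4.2 is therefore the expected half of our comparison. We prove it, by a multiscale argument in that tradition, because we need it for balanced forests and in a form that survives reassigning units.

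The closest precedent for Theorem 4.1 comes from geometric analysis. Cinti, Serra, and Valdinoci (2019) show that stability for a nonlocal energy bounds the ordinary perimeter. Their argument uses a translation-invariant kernel with derivative bounds and has no volume constraint. Our kernel is neither explicit nor translation invariant, and populations are constrained. To pass from near-minimizers to minimizers of a penalized problem, we follow the selection principle of Cicalese and Leonardi (2012).

## 3 Problem Set-Up

A state is a connected graph $G=(V,E)$ on $n$ units of equal population. Fix $k\ge2$ and $0<\epsilon<1/5$. A set of units is *balanced* if its size lies in $[(1-\epsilon)n/k,(1+\epsilon)n/k]$. A *balanced partition* $M=\{V_1,\dots,V_k\}$ consists of $k$ balanced districts. It is a *valid map* if every district is also connected. A *cut edge* joins two different districts.

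A *valid forest* is a spanning forest of $k$ balanced trees. Let $Z$ be the number of valid forests, assumed positive, and let $\tau$ be the number of spanning trees of $G$. A *sampled map* is the partition given by a uniformly random valid forest. This is the spanning tree ensemble.

Let $A(x,y)=1$ if $x$ and $y$ share a district of $M$, and $A(x,y)=0$ otherwise. With $M'$ a sampled map, the distance, centroid, and cost are
$$d(M,M')=\tfrac12\sum_{x,y}|A(x,y)-A'(x,y)|,\qquad A_c=\mathbb E[A'],\qquad \operatorname{cost}(M)=\mathbb E[d(M,M')].$$
A *medoid* minimizes the cost over valid maps. A *relaxed medoid* minimizes it over balanced partitions.

For $h\in\mathbb R^V$ write $h(D)=\sum_{x\in D}h(x)$ and
$$\|h\|^2=h^{\top}A_ch=\mathbb E\sum_{D\in M'}h(D)^2 .$$
We identify a labelled partition with its tuple of indicators $f=(f_1,\dots,f_k)$, and for tuples we put $\|f\|^2=\sum_i\|f_i\|^2$. Since $|A-A'|=A+A'-2AA'$ entrywise,
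$$\operatorname{cost}(f)=\text{const}+\tfrac12\sum_i|V_i|^2-\|f\|^2. \tag{1}$$
The Laplacian is $\Delta u(x)=\sum_{x'\sim x}(u(x)-u(x'))$, and the *energy* of $u$ is $\mathcal E(u)=\langle u,\Delta u\rangle$.

### 3.1 Measuring Compactness

Except in Theorems 5.1 and 5.2, $G$ is the $L\times L$ grid and $n=L^2$ is sufficiently large. We place the units at the centers of $n$ equal cells of $\Omega=[0,1]^2$ and measure distances in $\Omega$. Functions on $V$ are viewed as step functions on $\Omega$, and weak convergence is meant in $L^2(\Omega)$. Constants may depend on $k$ and $\epsilon$, but not on $n$.

The standard compactness score is the number of cut edges. We use a trimmed version. Let $\operatorname{cut}_{\delta,\eta}(M)$ be the least number of cut edges that can remain after we

- reassign at most $\eta n$ units of $M$ to other districts, and
- discard all edges with an endpoint in one of $k-1$ discs of radius $\delta$, placed as we like.

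The score refers to neither the ensemble nor the medoid.

For $\delta\le1/(20k)$ and $\eta\le1/10$, every balanced partition has score at least $\sqrt n/10$. Otherwise $80\%$ of the rows and $80\%$ of the columns would avoid both the discs and the cut edges. Their union would lie in one district, which would be too large.

## 4 The Central Map Is an Outlier

Our main result is that the medoid attains this least possible order.

**Theorem 4.1.** *For every $\delta>0$ there is $K=K(k,\epsilon,\delta)$ such that:*

*(a) For large $n$, every relaxed medoid has $\operatorname{cut}_{\delta,0}\le K\sqrt n$.*

*(b) For every $\eta>0$ and large $n$, every medoid has $\operatorname{cut}_{\delta,\eta}\le K\sqrt n$. The same holds for balanced partitions whose cost is at most $1+o(1)$ times that of the medoid.*

The point of (b) is that $K$ does not depend on $\eta$. No such constant exists for sampled maps.

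**Theorem 4.2.** *Let $0<\delta\le1/(20k)$. For every $K$, a sampled map $M$ satisfies*
$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \Pr\big[\operatorname{cut}_{\delta,\eta}(M)\le K\sqrt n\big]=0 .$$

Together these answer our question.

**Corollary 1.** *(a) Let $0<\delta\le1/(20k)$. For all $\alpha,\Lambda>0$ there is $\eta>0$ such that, for large $n$ and every medoid $M^*$,*
$$\Pr\big[\operatorname{cut}_{\delta,\eta}(M)>\Lambda\cdot\operatorname{cut}_{\delta,\eta}(M^*)\big]\ge1-\alpha .$$

*(b) Every sequence of medoids with $n\to\infty$ has a subsequence converging in $L^1$. The districts of any such limit have locally finite perimeter away from at most $k-1$ points.*

The estimate behind Theorem 4.2 also gives a negative result on sampling for this ensemble.

**Theorem 4.3.** *There are $c,C>0$ such that the following holds for every $\eta>0$, all large $n$, and every balanced partition $M_0$. A sampled map agrees with $M_0$ on all but $\eta n$ units, up to relabelling, with probability at most $Ce^{-c/\eta}$.*

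By a union bound, a collection of $T$ sampled maps contains such an approximation to the medoid with probability at most $CTe^{-c/\eta}$. Independence of the samples is not needed.

## 5 Why the Medoid Is Compact

### 5.1 A Kirchhoff Law for the Centroid

Let $Z'$ count the spanning forests with $k-1$ trees, each having at least $(1-\epsilon)n/k$ units. Put $\kappa=4Z'/Z$.

**Theorem 5.1.** *On any graph, $\|\Delta A_ch\|_1\le\kappa\|h\|_1$ for all $h\in\mathbb R^V$.*

The reason is that the gradient of a column of $A_c$ is a sum of flows along paths, and such a flow has divergence only at its ends.

### 5.2 Bounding the Cut Edges

Call $f$ a *smoothing* of a balanced partition $f^0$ if it maximizes $\|f+f^0\|$ among labelled partitions with the same district sizes as $f^0$. By (1) and the triangle inequality, a relaxed medoid is a smoothing of itself.

Call two disjoint sets of units *$q$-separable* if
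$$\|1_X-1_Y\|^2\ge q|X|^2$$
whenever $X$ is a subset of the first, $Y$ is a subset of the second, and $|X|=|Y|$.

**Theorem 5.2.** *Let $G$ be any graph of maximum degree $b$, and let $f$ be a smoothing. Among any $k$ pairwise $q$-separable sets, one spans at most $bk^2\sqrt{\kappa n/q}$ cut edges of $f$.*

Informally, moving $s$ boundary units around a cycle of districts earns a second-order gain of order $qs^2$. By Theorem 5.1, the first-order loss is $O(\kappa n)$ in one of the two directions, however long the boundary is. Optimality then bounds $s$.

### 5.3 Estimates on the Grid

Three propositions supply what is needed on the grid.

**Proposition 1.** *$Z=\Theta(\tau)$ and $Z'=O(\tau)$. Hence $\kappa=O(1)$.*

**Proposition 2.** *(a) Any two disjoint closed axis-parallel squares in $\Omega$ of side at most $1/(10k)$ are $q$-separable for large $n$, with $q>0$ independent of $n$.*

*(b) If $h_n:V\to[-1,1]$ has sum zero and $\|h_n\|=o(n)$, then $h_n\to0$ weakly.*

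**Proposition 3.** *There are $p,c,C>0$ with the following property. Take $N$ disjoint discs in $\Omega$ of radius at least $C/L$. In each, fix a pair of units lying in the concentric disc of half the radius. The probability that a sampled map keeps at most $pN/2$ of these pairs together is at most $Ce^{-cN}$.*

## 6 Conclusion

Being central in an ensemble and being typical of it are different properties. The medoid is far more compact than the maps it summarizes, although its objective contains no compactness term. This may be welcome, but a two-sided outlier test on compactness can reject it.

Our results are asymptotic, and the constants are not explicit. We do not know whether the $k-1$ discs or the reassigned units can be dropped from Theorem 4.1. In particular, we do not bound the untrimmed number of cut edges of the contiguous medoid. It is also open whether the limiting medoid for $k=2$ is a straight cut.

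## References

- Aizenman, M.; Burchard, A.; Newman, C.; and Wilson, D. 1999. Scaling limits for minimal and random spanning trees in two dimensions. *Random Structures Algorithms* 15.
- Ambrosio, L.; Fusco, N.; and Pallara, D. 2000. *Functions of Bounded Variation and Free Discontinuity Problems.*
- Cannon, S.; Duchin, M.; Randall, D.; and Rule, P. 2022. Spanning tree methods for sampling graph partitions. arXiv preprint.
- Cannon, S.; Pegden, W.; and Tucker-Foltz, J. 2024. Sampling balanced forests of grids in polynomial time. *STOC.*
- Cicalese, M.; and Leonardi, G. P. 2012. A selection principle for the sharp quantitative isoperimetric inequality. *Arch. Ration. Mech. Anal.* 206.
- Cinti, E.; Serra, J.; and Valdinoci, E. 2019. Quantitative flatness results and BV-estimates for stable nonlocal minimal surfaces. *J. Differential Geom.* 112.
- DeFord, D.; Duchin, M.; and Solomon, J. 2021. Recombination: a family of Markov chains for redistricting. *Harvard Data Science Review* 3.
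- Esmaeili, S. A.; Chakrabarti, D.; Grape, H.; and Brubach, B. 2024. Implications of distance over redistricting maps: central and outlier maps. *AAAI.* arXiv:2203.00872.
- Feder, T.; and Mihail, M. 1992. Balanced matroids. *STOC.*
- Kassel, A.; Kenyon, R.; and Wu, W. 2015. Random two-component spanning forests. *Ann. Inst. H. Poincaré Probab. Statist.* 51.
- Kenyon, R. 2000. The asymptotic determinant of the discrete Laplacian. *Acta Math.* 185.
- Lawler, G.; and Limic, V. 2010. *Random Walk: A Modern Introduction.*
- Lawler, G.; Schramm, O.; and Werner, W. 2004. Conformal invariance of planar loop-erased random walks and uniform spanning trees. *Ann. Probab.* 32.
- Lyons, R.; and Peres, Y. 2016. *Probability on Trees and Networks.*
- Needham, T.; and Weighill, T. 2021. Geometric averages of partitioned datasets. arXiv:2107.03460.
- Procaccia, A.; and Tucker-Foltz, J. 2022. Compact redistricting plans have many spanning trees. *SODA.*

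## Appendix A: Omitted Proofs

We use Donsker's theorem and the following standard facts. See Lyons and Peres (2016) for (F1)–(F3), Lawler and Limic (2010) for (F4), and Ambrosio, Fusco, and Pallara (2000) for (F6).

- **(F1)** Identifying two vertices of a connected multigraph multiplies its number of spanning trees by the effective resistance between them. This resistance is the reciprocal of the least energy of a function equal to $0$ at one and $1$ at the other.
- **(F2)** Identifying vertices cannot raise the probability of an increasing event for the uniform spanning tree (Feder and Mihail 1992).
- **(F3)** *Wilson's algorithm.* Start from a root, and repeatedly add the loop erasure of a random walk run from a new vertex until it hits the current tree. The result is a uniform spanning tree.
- **(F4)** *Beurling's estimate.* Suppose a connected subgraph of $\mathbb Z^2$ has a vertex within distance $r\ge1$ of $x$ and another beyond distance $R$. A random walk from $x$ reaches distance $R$ without hitting it with probability at most $C\sqrt{r/R}$.
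- **(F5)** *Poincaré's inequality.* On a rectangular grid with at most $m$ vertices per side, $\sum_x(\phi(x)-\bar\phi)^2\le m^2\mathcal E(\phi)$, where $\bar\phi$ is the mean of $\phi$.
- **(F6)** Sets of uniformly bounded perimeter in an open set are precompact in $L^1_{\rm loc}$, and perimeter is lower semicontinuous. Suppose a set has finite perimeter in a connected open set $W$, and neither it nor its complement is null in $W$. Then its blow-ups at some point of $W$ converge in $L^1_{\rm loc}$ to a half-plane bounded by a line through the origin (De Giorgi).

### A.1 General Graphs

**Proof of Theorem 5.1.** By linearity it suffices to treat one column $u=A_c(\cdot,y)$. Let $F'$ be a forest counted by $Z'$. Call an edge $e$ of the tree containing $y$ *splitting* if $F'-e$ is valid, and orient each splitting edge toward $y$.

Fix an edge $xx'$. Consider the valid forests in which the tree of $y$ contains $x$ but not $x'$. Adding $xx'$ is a bijection from these to the forests $F'$ in which $xx'$ is splitting and points to $x$. Applying this in both directions and summing over $x'$ gives
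$$Z\,\Delta u(x)=\sum_{F'}\big(\mathrm{in}_{F'}(x)-\mathrm{out}_{F'}(x)\big), \tag{2}$$
where the in-degree and out-degree count splitting edges.

We claim that the splitting edges of $F'$, if there are any, form a path. The tree containing them has at most $2(1+\epsilon)n/k$ units. If the smallest subtree containing them had three leaves, its three leaf edges would be splitting and would cut off three disjoint balanced sets. This is impossible because $3(1-\epsilon)>2(1+\epsilon)$, so that subtree is a path. The sizes of the two sides of an edge change monotonically along it. Hence all its edges are splitting.

Oriented toward $y$, this path is a union of at most two directed paths. So each $F'$ contributes at most $4$ to the $\ell^1$ norm of the right side of (2). ∎

**Proof of Theorem 5.2.** Let $f$ be a smoothing of $f^0$, and put $u_i=A_c(f_i+f_i^0)$. If $f+h$ is a partition with the same district sizes, maximality gives
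$$\|h\|^2\le-2\sum_i\langle u_i,h_i\rangle. \tag{3}$$
For a cut edge $e=xy$ with $x\in V_i$ and $y\in V_j$, let $h^e$ be the change that swaps $x$ and $y$. Define
$$\pi(e)=-\sum_l\langle u_l,h^e_l\rangle=\big(u_i(x)-u_i(y)\big)+\big(u_j(y)-u_j(x)\big).$$
By (3), $\pi(e)\ge0$. Summing over all cut edges and using Theorem 5.1,
$$\sum_e\pi(e)=\sum_i\langle f_i,\Delta u_i\rangle\le\kappa\sum_i\|f_i+f_i^0\|_1=2\kappa n. \tag{4}$$

Suppose each of the $k$ sets spans at least $m\ge1$ cut edges. In each set, at least $2m/k^2$ of these join the same two districts. Among them we greedily find a matching of size $s=\lceil m/(bk^2)\rceil$.

The $k$ matchings define a loopless multigraph with $k$ edges on the $k$ districts, so it contains a cycle, possibly of length two. Orient the cycle. For each matching on it, let $h^+$ move the $s$ endpoints in the tail district to the head district. Let $h^-$ instead move the $s$ endpoints in the head district to the tail district.

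Both changes preserve district sizes, and $h^++h^-$ is the sum of $h^e$ over the edges of these matchings. By (3), (4), and $\pi\ge0$,
$$\|h^+\|^2+\|h^-\|^2\le4\kappa n .$$
Under either change, each district on the cycle gains $s$ units in one of the sets and loses $s$ units in another. So the left side is at least $4qs^2$. Hence $m\le bk^2s\le bk^2\sqrt{\kappa n/q}$. ∎

### A.2 The Ensemble on the Grid

We first compare forests with trees. Let $\Gamma=(\Gamma_1,\dots,\Gamma_j)$, with $j\le k$, be vertex-disjoint subtrees of $G$. Let $\tau(\Gamma)$ count the spanning trees containing all of them. Let $\Phi(\Gamma)$ count the spanning forests with $j$ trees, each containing one $\Gamma_i$.

**Lemma 1.** *If every $\Gamma_i$ has diameter at least $\rho$, then $\Phi(\Gamma)\le C(\rho)\tau(\Gamma)$. If their mutual distances are at least $\rho$, then $\Phi(\Gamma)\ge c(\rho)\tau(\Gamma)$.*

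*Proof.* Contracting each $\Gamma_i$ gives a graph with $\tau(\Gamma)$ spanning trees. Identifying the $j$ resulting vertices, one at a time, gives a graph with $\Phi(\Gamma)$ spanning trees. By (F1), the ratio is a product of $j-1$ resistances.

For the upper bound, let $\phi$ equal $0$ on $\Gamma_1$ and $1$ on $\Gamma_i$. The tree $\Gamma_1$ meets at least $\rho L/2$ rows or at least $\rho L/2$ columns, say rows. By Cauchy–Schwarz along each of these rows, the sum of $\phi^2$ over them is at most $n\mathcal E(\phi)$. They contain at least $\rho n/2$ units, so (F5) gives $\bar\phi^2\le8\mathcal E(\phi)/\rho$. The same bound holds for $(1-\bar\phi)^2$. Thus $\mathcal E(\phi)\ge\rho/32$, and each resistance is at most $32/\rho$.

For the lower bound, the function $(1-\operatorname{dist}(\cdot,\Gamma_i)/\rho)_+$ equals $1$ on $\Gamma_i$ and $0$ on the other subtrees. Its energy is at most $2/\rho^2$, so each resistance is at least $\rho^2/2$. ∎

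**Lemma 2.** *Let $S\subseteq V$, let $\mathcal B$ be a family of partitions of $S$, and let $j\le k$. Let $\tau_{\mathcal B}$ count the spanning trees from which $j-1$ edges can be deleted so as to induce a member of $\mathcal B$ on $S$. Then at most $C(|S|+1)^{k-1}\tau_{\mathcal B}$ spanning forests have $j$ trees, all of size at least $n/(2k)$, and induce a member of $\mathcal B$ on $S$.*

*Proof.* Put $\rho=1/(5\sqrt k)$. A disc of radius $\rho$ contains at most $n/(4k)$ units. So each tree of such a forest has at least $n^2/(8k^2)$ ordered pairs of units at distance at least $\rho$. Call a choice of one such pair per tree a *marking*. Since there are at most $n^{2j}$ markings in all, it suffices to bound the number of forests with one fixed marking.

Given such a forest, let $\Gamma_i$ be the smallest subtree of its $i$th tree containing that tree's marked units and its units in $S$. By Lemma 1, the number of forests is at most $\sum_\Gamma\Phi(\Gamma)\le C\sum_\Gamma\tau(\Gamma)$, where $\Gamma$ ranges over the tuples that arise.

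If a spanning tree contains $\Gamma$, then deleting some $j-1$ of its edges separates the $\Gamma_i$ and leaves each intact. So the tree is counted by $\tau_{\mathcal B}$. The tree and the resulting partition of $S$ and the marked units determine $\Gamma$. The edges of a tree induce at most $2m$ distinct bipartitions of any $m$ vertices. Hence each tree contains at most $(2|S|+4k)^{k-1}$ of the tuples. ∎

**Lemma 3.** *Let $U$ be a connected open set whose closure lies in the interior of $\Omega$, and let $Q\subset U$ be compact. There is $p>0$ such that the following holds for large $n$ and all units $x,y\in Q$. Conditionally on the states of all edges not having both ends in $U$, the uniform spanning tree joins $x$ to $y$ inside $U$ with probability at least $p$.*

*The conclusion holds with an absolute constant $p$ when $U\subseteq\Omega$ is a disc of radius at least $C/L$ and $Q$ is the concentric disc of half the radius.*

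*Proof.* Let $H$ be the subgraph induced by the units in $U$, and let $\partial H$ be those with a neighbor outside $U$. The conditional law is that of a uniform spanning tree of $H$ with some vertices of $\partial H$ identified. The event that tree edges form an $x$–$y$ path in $H$ is increasing. By (F2), we may identify all of $\partial H$.

Run Wilson's algorithm with root $\partial H$, first from $x$ and then from $y$. With probability at least some $p>0$, a walk from $y$ traces a closed loop around $x$ before reaching $\partial H$, with the loop lying in a disc free of $\partial H$. This follows from Donsker's theorem and compactness, and for discs $U$ the bound is scale invariant. Such a loop meets the branch from $x$ to $\partial H$. So the second walk joins that branch before it reaches $\partial H$. ∎

A *pattern* is a finite family of disjoint closed axis-parallel rectangles in $\Omega$, with sides shorter than $1$ and colors in $\{1,\dots,k\}$, in which at most one rectangle of each color touches $\partial\Omega$. Let $P_i$ be the union of the rectangles of color $i$.

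The rectangles of each color can be linked in a chain by axis-parallel polygonal arcs. The arcs can be chosen disjoint, avoiding $\partial\Omega$, and meeting rectangles only at their ends. To see this, add them one at a time, regarding $\partial\Omega$, the rectangles, and the earlier arcs as obstacles. Each new arc joins two different components of the obstacle set, so the complement stays connected.

**Lemma 4.** *Fix a pattern in which each $P_i$ has area greater than $(1-\epsilon/k)/k$. Fix compact sets $Q_i\subset P_i$ at positive distance from $\Omega\setminus P_i$, and fix $\xi>0$. There is $c>0$ such that, for large $n$ and any weights $w\ge0$ on the units, at least $c\tau$ valid forests admit a labelling with*
$$\sum_iw(Q_i\setminus V_i)\le\xi\sum_iw(Q_i).$$

*Proof.* Set $w=0$ off the $Q_i$. Then enlarge each $Q_i$ to a finite union of rectangles of area greater than $(1-\epsilon/k)/k$, still at positive distance from $\Omega\setminus P_i$. Choose $\rho>0$ so that these distances exceed $2\rho$ and each $Q_i$ has diameter greater than $4\rho$. Let $\theta<\rho$ be small.

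Complete the chain of color $i$, inside its rectangles, to a simple polygonal arc that avoids $\partial\Omega$ and passes within $\theta/2$ of every point of $P_i$. Let $x_i,y_i$ be the units nearest its ends. Take thin neighborhoods $U_i$ of these arcs, with disjoint closures, such that $U_i$ avoids the other colors. If they are thin enough, every $x_i$–$y_i$ path in $U_i$ passes within $\theta$ of every point of $P_i$.

Let $\Gamma$ range over tuples of such paths. Applying Lemma 3 to each $U_i$ in turn gives $\sum_\Gamma\tau(\Gamma)\ge c\tau$. By Lemma 1, $\sum_\Gamma\Phi(\Gamma)\ge c'\tau$. Distinct tuples give distinct forests.

Fix $\Gamma$ and take a uniform forest among those counted by $\Phi(\Gamma)$. By (F3), the probability that a unit $x\in Q_i$ lies in the $i$th tree is the probability that a walk from $x$ hits $\Gamma_i$ before the other paths. The path $\Gamma_i$ comes within $\theta$ of $x$ and extends beyond distance $\rho$. The other paths stay at distance at least $2\rho$. By (F4), the probability is at least $1-C\sqrt{\theta/\rho}$.

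This bound also holds near $\partial\Omega$. Up to pauses, the walk on $G$ is the walk on $\mathbb Z^2$ folded into $\Omega$ by reflections, and folding fixes $G$ and does not increase distances.

For small $\theta$, Markov's inequality now shows that at least half of these forests satisfy the weight bound and have $|V_i|\ge(1-\epsilon/k)n/k$ for all $i$. These lower bounds force $|V_i|\le(1+\epsilon)n/k$, so the forests are valid. ∎

**Proof of Proposition 1.** Lemma 2 with $S=\emptyset$ gives $Z,Z'\le C\tau$. Lemma 4 gives $Z\ge c\tau$. ∎

In particular, the event in Lemma 4 has probability bounded below in the ensemble.

**Proof of Proposition 2.** (a) Enlarge the two squares slightly within $\Omega$ and give them colors $1$ and $2$. Add small interior squares to obtain a pattern as in Lemma 4, with the original squares as $Q_1$ and $Q_2$. Take $w=1_{X\cup Y}$ and $\xi=1/4$. With probability bounded below, $|X\cap V_1|-|Y\cap V_1|\ge|X|/2$. Hence $\|1_X-1_Y\|^2\ge q|X|^2$.

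(b) Otherwise a subsequence converges weakly to some $h\ne0$ with $\int h=0$. Let $P$ be a set of area $1/k$ on which $h$ is largest, so that $\beta=\int_Ph>0$. Extend $P$ to a partition of $\Omega$ into $k$ sets of equal area, and approximate it in measure by a pattern of small interior squares. Choose the $Q_i$ to be finite unions of rectangles that cover all but $\beta/4$ of the area, with $\int_{Q_1}h>3\beta/4$.

Apply Lemma 4 with $w=1$ and $\xi=\beta/8$. With probability bounded below, $V_1$ and $Q_1$ differ in at most $\beta n/2$ units. Then $h_n(V_1)\ge\beta n/4$, which contradicts $\|h_n\|=o(n)$. ∎

**Proof of Proposition 3.** By Lemma 3, the number of pairs that the uniform spanning tree joins inside their own discs stochastically dominates $\mathrm{Bin}(N,p)$. The joining paths are disjoint, so deleting $k-1$ edges separates at most $k-1$ of these pairs. Apply Lemma 2 to the set of paired units, and use $Z\ge c\tau$. The probability in question is at most
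$$C(2N+1)^{k-1}\Pr\big[\mathrm{Bin}(N,p)\le pN/2+k-1\big].$$
The Chernoff bound completes the proof. ∎

### A.3 The Medoid

We first show that contiguity costs little.

**Lemma 5.** *The cost of a medoid exceeds that of a relaxed medoid by $o(n^2)$.*

*Proof.* It suffices to consider a subsequence along which relaxed medoids $f$ converge weakly to some $g=(g_1,\dots,g_k)$. We construct valid maps $f'$ with the same weak limit.

For an integer $m\ge2$, the functions $(1-1/m)g_i+1/(mk)$ have integrals strictly between $(1-\epsilon)/k$ and $(1+\epsilon)/k$. Cut $\Omega$ into $m^2$ equal tiles. Cut each tile into $k$ strips whose areas are the integrals of these functions over the tile. Shrink the strips slightly to get a pattern that avoids $\partial\Omega$. Link the rectangles of each color $i<k$ in a chain, thicken the links to thin corridors, and give everything else color $k$.

If the shrinking and thickening are slight enough, the result is a partition into connected rectilinear regions that defines a valid map for all large $n$. These partitions converge weakly to $g$ as $m\to\infty$. Letting $m$ grow slowly with $n$ gives $f'$.

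By (1) and convexity of $\|\cdot\|^2$,
$$\operatorname{cost}(f')-\operatorname{cost}(f)\le o(n^2)-2n\sum_i\langle v_i,f_i'-f_i\rangle,\qquad v_i=A_cf_i/n .$$
Here $0\le v_i\le1$, so Theorem 5.1 and Proposition 1 give $\mathcal E(v_i)\le\|\Delta v_i\|_1\le\kappa=O(1)$.

Fix $t$ and cut $\Omega$ into $t^2$ equal tiles. By (F5), replacing $v_i$ by its mean on each tile changes it by $O(\sqrt n/t)$ in $\ell^2$. The sum of $f_i'-f_i$ over each tile is $o(n)$. Therefore $|\langle v_i,f_i'-f_i\rangle|\le O(n/t)+o(n)$, and $t$ is arbitrary. ∎

**Proof of Theorem 4.1.** Let $f$ be any smoothing. Cover $\Omega$ by finitely many overlapping closed axis-parallel squares of a common side at most $\min(\delta/10,1/(10k))$, so that for large $n$ every edge lies in one of them. By Proposition 2(a), a single $q>0$ serves for all disjoint pairs of these squares.

Call a square *heavy* if it spans more than $4k^2\sqrt{\kappa n/q}$ cut edges of $f$. By Theorem 5.2, a maximal family of disjoint heavy squares has at most $k-1$ members. Every heavy square meets a member, so it lies in the disc of radius $\delta$ about that member's center. Summing over the other squares and using $\kappa=O(1)$ gives
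$$\operatorname{cut}_{\delta,0}(f)\le K(\delta)\sqrt n. \tag{5}$$
This proves (a).

For (b), let $f^0$ be any sequence of partitions as in the statement, and let $f$ be a smoothing of $f^0$. Then $\|f+f^0\|\ge2\|f^0\|$. The parallelogram law, (1), and Lemma 5 give
$$\|f-f^0\|^2\le2\big(\|f\|^2-\|f^0\|^2\big)=2\big(\operatorname{cost}(f^0)-\operatorname{cost}(f)\big)\le o(n^2).$$
By Proposition 2(b), $f-f^0\to0$ weakly.

A cut edge contributes $1/\sqrt n$ to the perimeter of each of its two districts. So by (5), for every $\delta'>0$ and large $n$, each district of $f$ has perimeter at most $K(\delta')$ outside $k-1$ discs of radius $2\delta'$. Removing those discs leaves a set of bounded perimeter and changes an area of $O(\delta'^2)$. By (F6), the sequence $f$ is therefore precompact in $L^1$.

Along any convergent subsequence, the limit is a partition, and $f^0$ converges to it weakly. Indicators that converge weakly to an indicator converge in $L^1$. Hence $f^0$ and $f$ differ on $o(n)$ units, and (5) gives (b). ∎

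### A.4 Sampled Maps

We use Proposition 3 in the following form. Choose the pairs at random, independently of the map. Suppose that for every map in some event, the expected number of pairs kept together is at most $pN/4$. By Markov's inequality, each such map keeps at most $pN/2$ pairs together with probability at least $1/2$. Therefore
$$\Pr[\text{the event}]\le2Ce^{-cN}. \tag{6}$$

**Proof of Theorem 4.2.** Let $\mathcal X$ be the space of measurable $g:\Omega\to[0,1]^k$ with $\sum_ig_i=1$. It is compact and metrizable in the weak topology. Call an interior point $z$ *flat* for $g$ if, for some $i$, the functions $g_i(z+r\,\cdot)$ converge in $L^1_{\rm loc}$ as $r\to0$ to the indicator of a half-plane bounded by a line through the origin. Label sampled maps arbitrarily, and let $g$ be any subsequential limit of them in distribution.

*Step 1: almost surely $g$ has no flat point.* Choose $\lambda=1-\beta\in(0,1)$ with $\lambda^{-2}<e^c$, where $c$ is as in (6). Put $r_t=\beta\lambda^t$. For a point $z$ and a unit vector $e$, define:

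- $U_t$, the disc of radius $r_t/4$ about $z+\lambda^te$;
- $B_t^\pm$, the discs of radius $r_t/32$ about $z+\lambda^te\pm(r_t/16)e^\perp$.

The $U_t$ are disjoint, and $B_t^\pm$ lie in the disc concentric with $U_t$ of half its radius.

Let $\mathcal F(z,e,t_0,N)$ be the event that, for some $i$ and all integers $t_0\le t<t_0+N$, we have $U_t\subseteq\Omega$, the mean of $g_i$ on $B_t^+$ exceeds $1-p/16$, and its mean on $B_t^-$ is below $p/16$. Choose one uniform unit in each of $B_t^+$ and $B_t^-$. For large $n$, a map in this event keeps each such pair together with probability at most $p/4$. By (6), the event has probability at most $2Ce^{-cN}$ for sampled maps. It is open in $\mathcal X$, so the same bound holds for $g$.

Now suppose $z$ is flat, with $e^\perp$ pointing into the half-plane. Perturb $z$ by at most $r_{t_0+N}/200$ and $e$ by at most $\beta/200$. For $t<t_0+N$, each $B_t^\pm$ moves by less than $r_t/32$. It therefore stays on its own side of the line through $z$, and within distance $2\lambda^t$ of $z$. Its radius is a fixed multiple of $\lambda^t$. So flatness gives a $t_0$ such that, for every $N$, all these perturbations satisfy $\mathcal F$.

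For fixed $t_0$, a net of pairs $(z,e)$ with this precision has size $O(\lambda^{-2N})$. The probability that some member of the net satisfies $\mathcal F$ is $O(\lambda^{-2N}e^{-cN})$, which tends to $0$ as $N\to\infty$. A countable union over $t_0$ completes this step.

*Step 2: a small score produces a flat point.* Let $\mathcal K$ consist of those $g\in\mathcal X$ such that:

- $\int g_i\le2/3$ for all $i$;
- outside some $k-1$ closed discs of radius $2\delta$, each $g_i$ is the indicator of a set of perimeter at most $K$.

Here perimeter is taken in the interior of $\Omega$. Passing to convergent centers and using (F6) shows that $\mathcal K$ is closed.

Every $g\in\mathcal K$ has a flat point. Indeed, the axis-parallel lines that miss the discs form a connected open subset $W$ of the interior of $\Omega$. Its area is at least $1-(4\delta k)^2>2/3$. So some $g_i$ is not almost everywhere constant on $W$, and (F6) applies.

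If the theorem failed, there would be $\alpha>0$, $\eta_m\to0$, and $n_m\to\infty$ with $\Pr[\operatorname{cut}_{\delta,\eta_m}(M)\le K\sqrt{n_m}]\ge\alpha$. For large $m$, such maps are within $L^1$ distance $2\eta_m$ of $\mathcal K$. A subsequential limit $g$ would then lie in $\mathcal K$ with probability at least $\alpha$. This contradicts Step 1. ∎

**Proof of Corollary 1.** For (a), apply Theorem 4.2 with $\Lambda$ times the constant of Theorem 4.1.

For (b), precompactness was shown in the proof of Theorem 4.1. By (5) and (F6), for every $\delta$ a limit has finite perimeter outside some $k-1$ closed discs of radius $2\delta$. So the points with no neighborhood of finite perimeter are covered by $k-1$ arbitrarily small discs. There are therefore at most $k-1$ of them. ∎

**Proof of Theorem 4.3.** We may assume $\eta$ is small. Put $\sigma=1/(20k)$ and $r=40\eta/(p\sigma^2)$. Let $D\subset\Omega$ be a district of $M_0$. For $z\in[3r,1-3r]^2$, let $\phi(z)$ be the fraction of the disc $B(z,r)$ covered by $D$. This function is continuous. Call $z$ *mixed* if $\sigma\le\phi(z)\le1-\sigma$.

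Suppose both coordinate projections of the mixed set had measure at most $\sigma$. The axis-parallel lines missing it would form a connected subset of this smaller square, covering all but area $\sigma^2$. On that subset, either $\phi<\sigma$ throughout or $\phi>1-\sigma$ throughout. Then $D$ or its complement would have area at most $\sigma+\sigma^2+O(r)$, contradicting balance.

So there are $N\ge\sigma/(10r)$ mixed points at mutual distance at least $5r$. The discs of radius $2r$ about them are disjoint. Within distance $r$ of each point, choose one uniform unit of $D$ and one uniform unit outside $D$. For large $n$, each choice is made from at least $\sigma r^2n$ units.

A map that differs from $M_0$ on at most $\eta n$ units keeps such a pair together only if the pair contains one of those units. The expected number of pairs kept together is therefore at most $\eta/(\sigma r^2)\le pN/4$. Since $N=\Omega(1/\eta)$, the theorem follows from (6). ∎
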